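# How Much Faster Is the Customer Link Sampler for Chinese Restaurant Process Mixtures?

Claude

*Autonomous unpublished manuscript*

## Abstract

Blei and Frazier's distance dependent Chinese restaurant process (CRP) yields a Gibbs sampler for ordinary CRP mixtures that updates links between customers. In their experiments it outperformed the usual collapsed sampler. We determine how large this advantage can be, measured by relaxation time under random scan. First we bound the speedup for every likelihood, data set and ordering of the customers. Then we show that the bound has the right exponent in the text model of their experiments, with unit concentration and a uniform Dirichlet base measure. For a fixed vocabulary of $V\ge2$ terms, the largest speedup over corpora of at most $N$ words is $N^{V+o(1)}$. In the same model, a bad ordering of three documents can make the link sampler slower by a factor $N^{V-1-o(1)}$, and exponentially slower when $V$ is proportional to $N$. Redrawing the ordering at every step limits the slowdown to a factor of $3$ for every likelihood, and this constant is optimal.

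## 1 Introduction

Posterior inference in a Chinese restaurant process (CRP) mixture is often carried out by reseating one customer at a time. This is Algorithm 3 of Neal (2000), which we call the *table sampler*. To divide a large cluster it must build one of the parts customer by customer, and the partitions along the way may be very improbable.

Blei and Frazier (2011) found an alternative. In their distance dependent CRP, each customer chooses a customer to link to, and the tables are the connected components. A special case has the law of the ordinary CRP. Updating one link at a time therefore gives a second algorithm for the same posterior, the *link sampler*. One update can move an entire subtree. They reported faster mixing on two corpora, but gave no bound on the difference.

In this paper, we compare the relaxation times $\tau_T$ and $\tau_L$ of the random-scan table and link samplers. Consider the text model of those experiments, with $V\ge2$ terms and at most $N$ words. We prove three things.

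1. For fixed $V$, every corpus in every order satisfies $\tau_L\ge c_VN^{-V}\tau_T$. For each $\varepsilon>0$ there are corpora on which $\tau_T\ge N^{V-\varepsilon}$ sweeps, while $\tau_L$ is polylogarithmic in every order.
2. For fixed $V$, the largest value of $\tau_L/\tau_T$ over corpora and orders lies between $N^{V-1-o(1)}$ and $C_VN^V$. When $V$ is proportional to $N$, it can be exponential in $N$.
3. If the order is redrawn at every step, the link sampler is at most three times slower than the table sampler. This holds for any likelihood, and three cannot be lowered.

The key to the first result is that the subtrees of a cluster are independent of the data once the partition is given. A subtree move can thus be imitated by moving its customers one at a time in random order. The imitation loses one factor for diffusion and one for the marginal likelihood penalty on an extra cluster. Our example makes the table sampler pay both at once.

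**Related work.** We know of no earlier theoretical comparison of these two samplers. Petrone, Roberts and Rosenthal (1998) prove uniform ergodicity of Gibbs samplers for Dirichlet process mixtures. Tosh and Dasgupta (2014) give lower bounds for Gibbs sampling in finite Gaussian mixtures. The closest result in spirit is that of Ascolani, Manildo and Zanella (2025), who introduce a non-reversible single-customer sampler. They show that it loses at most about a factor of four in asymptotic variance, and their scaling limit under the prior indicates a gain of the order of the sample size. Our bounds concern moves of whole subtrees and hold for all data.

Randomizing the order of the data is an existing idea. It appears in Liang, Jordan and Taskar (2007), and De Blasi and Gil-Leyva (2021) use it to accelerate another order-dependent sampler. Our contribution on this point is the optimal guarantee for the link sampler.

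The proofs use comparison of Dirichlet forms along random paths (Sinclair, 1992; Diaconis and Saloff-Coste, 1993), a Hardy-type inequality, and the bounded perturbation argument of Holley and Stroock (1987). Ullrich (2013) compares cluster moves with single-site moves for the Potts model.

Section 2 defines the samplers. Section 3 describes the largest speedup, and Section 4 the effect of the order. The appendices contain the formal statements and proofs.

## 2 Two samplers for CRP mixtures

There are $n\ge2$ customers, $[n]=\{1,\dots,n\}$, and a concentration parameter $\alpha>0$. Let $m(B)>0$ be the marginal likelihood of the data in a nonempty set $B$ when they share one mixture component. The posterior on partitions is
$$\pi(P)\propto w(P)=\prod_{B\in P}\alpha\,(|B|-1)!\,m(B).$$
Our general bounds allow $m$ to be any positive set function.

**The table sampler.** A step picks $i$ uniformly and redraws $P$ from $\pi$ given $P_{-i}$, the partition of the other customers.

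**The link sampler.** Number the customers in some fixed order. A configuration is a vector $c$ with $c_i\in\{1,\dots,i\}$, and $z(c)$ is its partition into connected components. Its posterior weight is
$$W(c)=\prod_{B\in z(c)}\alpha\,m(B).$$
A step picks $i$ uniformly and redraws $c_i$ given the other links $c_{-i}$. We write $c^{i\to j}$ for $c$ with its $i$th entry replaced by $j$.

Given $z(c)=P$, the links are independent. The first customer at each table links to itself, and every other customer links to a uniform earlier tablemate. A table $B$ thus carries $(|B|-1)!$ possible trees, and $z(c)$ has law $\pi$.

**Relaxation times.** For functions $f$ of the partition and $F$ of the links, define
$$\mathcal E_T(f)=\sum_i\mathbb E\operatorname{Var}(f\mid P_{-i}),\qquad \mathcal E_L(F)=\sum_i\mathbb E\operatorname{Var}(F\mid c_{-i}).$$
The relaxation times $\tau_T$ and $\tau_L$ are the suprema of $\operatorname{Var}/\mathcal E$ over nonconstant functions. They are measured in sweeps of $n$ steps: one step has spectral gap $1/(n\tau)$.

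We often use the identity $\operatorname{Var}Y=\min_x\mathbb E(Y-x)^2$. We also use the Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986): a function $F$ of independent variables $Y_i$ satisfies $\operatorname{Var}F\le\sum_i\mathbb E\operatorname{Var}(F\mid Y_{-i})$.

**The text model.** This is the model in Section 5.4 of Blei and Frazier (2011). Customers are nonempty documents, $\alpha=1$, and each table draws a distribution over $V$ terms from the uniform Dirichlet. Put $d=V-1$. If $B$ contains $T$ words, of which $T_v$ are term $v$, then
$$m(B)^{-1}=\binom{T+d}{d}\binom{T}{T_1,\dots,T_V}.\tag{1}$$

## 3 The largest speedup

The comparison depends on how much likelihood can be gained by joining two tables. Let
$$\Lambda=\max_{A,B}\frac{m(A\cup B)}{m(A)\,m(B)},$$
where $A$ and $B$ are disjoint and nonempty. Let $\Lambda_i$ be the same maximum with $A=\{i\}$. Proposition 1 shows that, in every order,
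$$\tau_L\ \ge\ \frac{\tau_T}{96\,(1+n\Lambda/\alpha)}.$$

In a mixture model, $m(A\cup B)/m(B)$ is at most the maximized likelihood of $A$. In the text model that likelihood is at most the reciprocal of the multinomial coefficient in (1). So, if document $i$ has $L_i$ words,
$$\Lambda\le\binom{N+d}{d}\le(2N)^d,\qquad \Lambda_i\le(2L_i)^d.\tag{2}$$
The speedup is therefore $O(N^V)$ for fixed $V$.

**An extremal corpus.** Take a bounded number of long documents and almost $N$ one-word documents. Half of the long documents contain a few copies of a rare term. We choose the number of copies so that keeping the long documents together and separating their two halves are about equally probable.

The link sampler moves easily between these two arrangements. The table sampler must first grow a second cluster to nearly linear size, with almost no help from the rare term. Such intermediate partitions have probability about $N^{-d}$, and diffusing through them costs another factor of about $N$. Proposition 3 makes this precise, and Corollary 1 concludes that the largest speedup is $N^{V+o(1)}$.

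## 4 The order of the customers

The posterior on partitions does not depend on the order, but the link sampler does. A customer cannot link to a table whose members all come later. It can join such a table only when that table's first customer links back to it.

**Three documents.** Suppose that one document fits well with each of two others, which are incompatible with each other. The table sampler moves it directly between them. Unless that document is last in the order, the link sampler must pass through an improbable partition. Proposition 6 turns this into a slowdown of $N^{V-1-o(1)}$ for fixed $V$, and of $e^{\Omega(N)}$ for $V$ proportional to $N$. Proposition 4 limits the slowdown to $O(N^V)$ for fixed $V$.

**Shuffling.** The *shuffled link sampler* is a chain on partitions. A step draws a uniform order, draws links given the current partition, makes one link update, and returns the resulting partition. The chain is reversible for $\pi$. Its Dirichlet form $\mathcal E_S(f)$ is the average of $\mathcal E_L(f\circ z)$ over all orders. By Propositions 1 and 5, its relaxation time satisfies
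$$\frac{\tau_T}{96\,(1+n\Lambda/\alpha)}\ \le\ \tau_S\ \le\ 3\,\tau_T .$$
The extremal corpus of Section 3 works in every order, so shuffling keeps its speedup.

## 5 Discussion

We have found the exponent of the best possible speedup of the link sampler in the text model. For a fixed vocabulary the two relaxation times are polynomially equivalent, so the change of representation cannot turn a superpolynomial relaxation time into a polynomial one. In neither direction is there a polynomial bound that is uniform in $V$.

These are worst-case statements about random scan. They do not contradict the experiments of Blei and Frazier, and they do not cover systematic scan. We have located the exponent of the largest slowdown only within $[V-1,V]$. Our extremal corpus also has documents of very unequal lengths, and the largest speedup for documents of bounded length remains open.

## Appendix A. A bound on the speedup

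Write $\delta_i(P)=f(P)-\mathbb E[f\mid P_{-i}]$, so that $\mathcal E_T(f)=\sum_{P,i}\pi(P)\delta_i(P)^2$.

**Proposition 1.** *Let $\Gamma=96(1+n\Lambda/\alpha)$. For every positive $m$, every order and every $f$,*
$$\mathcal E_L(f\circ z)\le\Gamma\,\mathcal E_T(f).$$
*Consequently $\tau_T\le\Gamma\tau_L$ and $\tau_T\le\Gamma\tau_S$.*

*Proof.* We count the splits made by cutting a link, route each split through table moves, and add up the load on those moves.

*Step 1: counting splits.* Centering each conditional variance at the self-link gives
$$\mathcal E_L(f\circ z)\le\mathbb E\sum_i\big(f(z(c))-f(z(c^{i\to i}))\big)^2.\tag{3}$$
Condition on $z(c)=P$, and fix a table $C\in P$ of size $s$. For $S\subset C$, let $P^S$ be $P$ with $C$ split into $S$ and $C\setminus S$, and let $P^\emptyset=P$. For a proper split, let $\rho(S)\ge1$ be the length of the longest initial segment of $C$ that lies on one side.

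Suppose $|S|=k$. A tree on $C$ with an edge that separates $S$ from $C\setminus S$ consists of a tree on each part and one further link. That link runs from the first customer of the later-starting part to one of its $\rho(S)$ predecessors in $C$. For $k\le s/2$, the split therefore occurs with probability
$$\rho(S)\frac{(k-1)!\,(s-k-1)!}{(s-1)!}\le\frac{2\rho(S)}{k\binom sk}.$$

Let $\sigma_1,\dots,\sigma_s$ be a uniform random listing of $C$, and put
$$S_j=\{\sigma_1,\dots,\sigma_j\},\qquad X_j=f(P^{S_j})-f(P^{S_{j-1}}),\qquad x_j=(\mathbb EX_j^2)^{1/2}.$$
Below, "first" and "before" always refer to the sampler's order. Distinct edges give distinct splits, so the conditional contribution of $C$ to (3) is at most
$$J=\sum_{k\le s/2}\frac2k\,\mathbb E\Big[\rho(S_k)\big(f(P^{S_k})-f(P)\big)^2\Big].$$

*Step 2: controlling $\rho$.* Fix $1\le j\le k\le s/2$. Put $l=k-j$ and $g=\mathbb E[\rho(S_k)\mid\sigma_1,\dots,\sigma_j]$. We claim that
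$$\mathbb E[g\mid S_k]\le\frac{3s}{2(l+1)}.\tag{4}$$
Hold $S_k$ fixed. The left side is the mean of $\rho(S')$, where $S'$ consists of a uniform $j$-subset $S_j$ of $S_k$ and $l$ elements added uniformly from $C\setminus S_j$.

An initial segment outside $S'$ precedes all $l$ added elements. Its mean length is at most $(s-k)/(l+1)$.

For an initial segment inside $S'$, let $G$ be the number of added elements before the first element of $C\setminus S'$. This number depends only on the ranks of the added elements within $C\setminus S_j$. It is thus independent of $S_j$, and
$$\mathbb EG=\frac{l}{s-k+1}\le\frac l{l+1}.$$
The $l$ elements of $S_k\setminus S_j$ divide $S_j$ into $l+1$ gaps, each of mean size $j/(l+1)$. Members of $S_j$ in the initial segment lie in the first $G+1$ gaps. So this segment has mean length at most $(l+2j)/(l+1)\le2k/(l+1)$.

The two estimates sum to $(s+k)/(l+1)$, which proves (4).

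*Step 3: routing.* By Cauchy–Schwarz,
$$\mathbb E[X_j\mid S_k]^2\le\mathbb E[g\mid S_k]\;\mathbb E[X_j^2/g\mid S_k].$$
Since $X_j$ is determined by $\sigma_1,\dots,\sigma_j$, we have $\mathbb E[\rho(S_k)X_j^2/g]=x_j^2$. Hence (4) gives
$$\mathbb E\big[\rho(S_k)\,\mathbb E[X_j\mid S_k]^2\big]\le\frac{3s\,x_j^2}{2(k-j+1)}.$$
Now $f(P^{S_k})-f(P)=\sum_{j\le k}\mathbb E[X_j\mid S_k]$, so Minkowski's inequality yields
$$J\le3s\sum_{k\le s/2}\frac1k\Big(\sum_{j\le k}\frac{x_j}{\sqrt{k-j+1}}\Big)^2.$$
We use two elementary sums:
$$\sum_{j\le k}\frac1{\sqrt{j(k-j+1)}}\le4,\qquad \sum_{k\ge j}\frac{\sqrt j}{k\sqrt{k-j+1}}\le\sum_{r\le j}\frac1{\sqrt{jr}}+\sum_{r>j}\frac{\sqrt j}{r^{3/2}}\le4.$$
By Cauchy–Schwarz and the first sum, the squared term is at most $4\sum_{j\le k}x_j^2\sqrt{j/(k-j+1)}$. The second sum then gives $J\le48s\sum_{j\le s/2}x_j^2$.

*Step 4: the load.* With $i=\sigma_j$, the partitions $P^{S_j}$ and $P^{S_{j-1}}$ agree off $i$. Therefore
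$$X_j^2\le2\delta_i(P^{S_j})^2+2\delta_i(P^{S_{j-1}})^2.$$
Label each resulting term by $(Q,i,B)$. Here $Q$ is the partition in the term, $A$ is its table containing $i$, and $B=C\setminus A$, which may be empty. Put $a=|A|$ and $b=|B|$.

Terms of the first kind have $a\le b$, and terms of the second kind have $a>b$. So the label determines the kind of term, and also $P$, $C$ and $j$. In both cases its probability under $\sigma$ is $(a-1)!\,b!/s!$. The coefficient of $\delta_i(Q)^2$ from this label is thus
$$96\,\pi(P)\frac{(a-1)!\,b!}{(s-1)!}.$$
This equals $96\pi(Q)$ when $b=0$, and is at most $96\pi(Q)\,b\Lambda/\alpha$ otherwise. The nonempty choices of $B$ are tables of $Q$, whose sizes sum to at most $n$. The total coefficient is therefore at most $\Gamma\pi(Q)$. ∎

The same bound applies to each posterior expectation separately. Let $v(f)$ be the asymptotic variance per step of the ergodic average of $f$. Diagonalizing the kernel gives
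$$v(f)+\operatorname{Var}f=2n\sup_g\{2\operatorname{Cov}(f,g)-\mathcal E(g)\}.$$
Restricting $g$ to functions of the partition shows that $v_T(f)+\operatorname{Var}f\le\Gamma\,(v_L(f\circ z)+\operatorname{Var}f)$.

## Appendix B. Corpora that attain the exponent

### B.1 A criterion for fast relaxation

We begin with a condition on $m$ under which the link sampler is fast in all orders.

**Proposition 2.** *Let $\alpha=1$, and suppose that $m$ has the following properties.*

*(a) $m(A\cup B)\ge m(A)m(B)$ for all disjoint nonempty $A,B$.*

*(b) For all disjoint nonempty $U_1,\dots,U_r$, writing $U_I=\bigcup_{i\in I}U_i$,*
$$\sum_{Q\text{ partition of }[r]}\ \prod_{I\in Q}(|I|-1)!\,m(U_I)\ \le\ K\,(r-1)!\,m(U_{[r]}).$$

*Then $\tau_L\le12K\lceil\log_2n\rceil$ in every order.*

*Proof.* Fix $F$, and put
$$D_i=\sum_{c_{-i}}\min_x\sum_{c_i}W(c)(F(c)-x)^2.$$
For $I\subset\{2,\dots,n\}$, let $M_I$ be the operator that averages each $c_i$, $i\in I$, uniformly over $[i-1]$. Put $F_r=M_{\{2,\dots,r\}}F$, so that $F_1=F$ and $F_n$ is constant. Let $\Omega_r$ be the set of configurations with no self-link among customers $2,\dots,r$.

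Fix $r<n$, and let $r'=\min(2r,n)$ and $I=\{r+1,\dots,r'\}$. We will show that
$$\sum_cW(c)(F_r-F_{r'})^2\le12K\sum_{i\in I}D_i.\tag{5}$$
The proposition follows from (5) by writing $F-F_n$ as a sum of $\lceil\log_2n\rceil$ dyadic differences and applying Cauchy–Schwarz.

*Removing the early self-links.* Fix the links of the customers after $r$; these determine $F_r-F_{r'}$. For $j\le r$, let $U_j$ consist of $j$ and the customers whose chain of links first enters $[r]$ at $j$. By (b), the sum of $W$ over $c_1,\dots,c_r$ is at most $K$ times the part of that sum coming from $\Omega_r$. On $\Omega_r$, the weight does not depend on $c_1,\dots,c_r$. Jensen's inequality now gives
$$\sum_cW(F_r-F_{r'})^2\le K\sum_{c\in\Omega_r}W(F-M_IF)^2.\tag{6}$$

*One dyadic block.* Fix the links outside $I$, consistently with $\Omega_r$. For $y\in\prod_{i\in I}[i-1]$ and $R\subset I$, let $(y,R)$ denote the configuration with self-links on $R$ and links $y_i$ on $I\setminus R$. Summing over the links in $I$ is the same as summing over $y$ and $R$ with the factor $\lambda(R)=\prod_{i\in R}(i-1)^{-1}$. Note that
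$$\sum_R\lambda(R)=\prod_{i\in I}\frac i{i-1}=\frac{r'}r\le2.$$
By (a), $W(y,R)$ is nonincreasing in $R$. Also, $W(y,\emptyset)$ does not depend on $y$.

Split $F-M_IF$ into $F(y,R)-F(y,\emptyset)$ and $F(y,\emptyset)-M_IF$. We bound the weighted sum of squares of each part, summed over the outside links as well. For the second part, replace $W(y,R)$ by $W(y,\emptyset)$, sum over $R$, and apply Efron–Stein to the uniform vector $y$. The result is at most $2\sum_{i\in I}D_i$.

For the first part, delete the elements of $R$ in uniform random order and apply Cauchy–Schwarz along the path. The step from $R'$ to $R'\setminus\{i\}$ receives mean coefficient $1/\binom{|R|-1}{|R'|-1}\le1$. Thus
$$\big(F(y,R)-F(y,\emptyset)\big)^2\le\sum_{R'\subset R}\sum_{i\in R'}\big(F(y,R')-F(y,R'\setminus\{i\})\big)^2.$$
Since $\sum_{R\supset R'}\lambda(R)W(y,R)\le2\lambda(R')W(y,R')$, the first part contributes at most
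$$2\sum_{i\in I}\ \sum_{c:\,c_i=i}\frac{W(c)}{i-1}\sum_{j<i}\big(F(c)-F(c^{i\to j})\big)^2\le4\sum_{i\in I}D_i.$$
For the last inequality, center both values of $F$ at $\mathbb E[F\mid c_{-i}]$ and use $W(c)\le W(c^{i\to j})$.

The sum on the right of (6) is therefore at most $2(2+4)\sum_{i\in I}D_i$. This proves (5). ∎

### B.2 The construction

**Proposition 3.** *Fix $V\ge2$ and $\varepsilon>0$. There is a constant $C$ such that, for all large $N$, the text model has a corpus of at most $N$ words with*
$$\tau_T\ge N^{V-\varepsilon}\qquad\text{and}\qquad\tau_L\le(\log N)^C\ \text{ in every order}.$$
*On this corpus $\tau_S\le(\log N)^C$ as well.*

*Proof.* Fix an integer $h\ge4d$ with $2d(d+2)/h<\varepsilon$. For a large integer $u$, set
$$L=2^{hu},\qquad t=du,\qquad n=\lfloor L/t\rfloor,\qquad\text{so that}\quad 2^{ht}=L^d.$$
The corpus has $2h$ *long* documents of $L$ words each, and $n-2h$ documents of one word. Of the long documents, $h$ are *marked* and contain $t$ copies of term 2. All other words are term 1.

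There are at most $(2h+1)L$ words. Take the largest $u$ with $(2h+1)L\le N$, so that $L$ is of order $N$. We write $X\lesssim Y$ if $X\le(\log L)^{C'}Y$ for all large $u$, where $C'$ depends only on $d$ and $h$.

*Step 1: simplifying the weights.* Call a set *heavy* if it contains a long document, and *light* otherwise. By (1), a light set of size $k$ has marginal likelihood $\mu_k=1/\binom{k+d}d$.

Suppose $B$ contains $j\ge1$ long documents, of which $a$ are marked. Its word count $T$ lies in $[jL,jL+n]$, so $1\le(T/(jL))^{at}\le e$. Since $t^2=o(L)$, we have $\binom T{at}\sim T^{at}/(at)!$. Stirling's formula and (1) show that, up to a polylogarithmic factor in either direction, $m(B)$ equals
$$\Big(\frac t{eL}\Big)^{at}L^{-d}\,\psi(B),\qquad\text{where }\psi(B)=(a/j)^{at}\text{ and }0^0=1.$$
The first factor has the same product over the tables of every partition. Define
$$\tilde m(B)=\begin{cases}L^{-d}\psi(B)&\text{if $B$ is heavy,}\\ \mu_{|B|}&\text{if $B$ is light.}\end{cases}$$
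A partition has at most $2h$ heavy tables. The posteriors for $m$ and $\tilde m$ therefore agree pointwise up to a polylogarithmic factor, both on partitions and on links.

Variances and Dirichlet forms are sums of minima of weighted squares, so they also agree up to such a factor. It suffices to prove the bounds for $\tilde m$, which we use from now on.

*Step 2: property (a).* The function $(1+h/a)^a$ increases in $a$, and $j\le a+h$. Hence, for $1\le a\le h$,
$$1\ge\psi(B)\ge(1+h/a)^{-at}\ge2^{-ht}=L^{-d}.$$
The outer bounds also hold when $a=0$. This proves (a) for two heavy sets. For one heavy and one light set, (a) says that $\mu_k\le1$. For two light sets, it follows from $\mu_k^{-1}=\prod_{i\le d}(1+k/i)$.

*Step 3: property (b).* In each partition $Q$ of $[r]$ we designate between $1$ and $2h$ blocks as *special*, in such a way that
$$\prod_{I\in Q}\tilde m(U_I)\le\tilde m(U_{[r]})\prod_{I\text{ not special}}2^d\mu_{|I|}.$$
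If $U_{[r]}$ is heavy, take the blocks with $U_I$ heavy and apply (a). If it is light, take one block with $|U_I|$ largest. With $q$ other blocks, this block has $\mu_{|U_I|}/\mu_{|U_{[r]}|}\le(q+1)^d\le2^{dq}$. In both cases the remaining blocks satisfy $\mu_{|U_I|}\le\mu_{|I|}$.

Now count ordered partitions whose $p$ special blocks come first. The left side of (b), divided by $(r-1)!\,\tilde m(U_{[r]})$, is at most
$$\sum_{p=1}^{2h}\sum_{q\ge0}\frac1{q!}\sum_{\substack{k_1+\dots+k_{p+q}=r\\k_i\ge1}}r\prod_{i\le p}\frac1{k_i}\prod_{i>p}\frac{2^d\mu_{k_i}}{k_i}.$$
Replace the factor $r$ by $\sum_ik_i$. In the $i$th resulting term, cancel $k_i$ and sum freely over the other sizes. We have $\sum_{k\le n}1/k\le1+\log n$ and $\sum_k\mu_k/k\le\sum_k1/(k(k+1))=1$. The inner sum is thus at most $(p+q)(1+\log n)^p2^{dq}$.

So (b) holds with $K\lesssim1$, and Proposition 2 gives $\tau_L\lesssim1$ in every order. Averaging over orders gives $\tau_S\lesssim1$.

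*Step 4: a slow function for the table sampler.* Let $k=\lfloor n4^{-t}/8\rfloor$. Since $4^t=L^{2d/h}$, we have $k\gtrsim L^{1-2d/h}$. Let $s(P)$ be the size of the second largest table, or $0$ if there is only one table. Define
$$f(P)=\min\{1,\ (s(P)-k)_+/k\}.$$
Reseating one customer changes $s$ by at most one. Hence
$$\mathcal E_T(f)\le nk^{-2}\,\pi(\text{some table has size in }[k,2k]).\tag{7}$$

Put $R(B)=\tilde m(B)\tilde m(B^c)/\tilde m([n])$, and note that $\tilde m([n])=L^{-2d}$. By (b) applied to singletons, the total weight of the partitions of any set $U$ lies between $1$ and $K$ times $(|U|-1)!\,\tilde m(U)$. The expected number of tables of size $j<n$ is therefore at most
$$K\,\frac n{j(n-j)}\,\mathbb ER(B),\tag{8}$$
where $B$ is a uniform $j$-subset of $[n]$.

Let $k\le j\le2k$. If $B$ or $B^c$ is light, then $R(B)\le\mu_k\le d!\,k^{-d}$. Otherwise, suppose that $B$ contains $a$ marked and $b$ unmarked long documents. Then
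$$R(B)\le\psi(B^c)=2^{-(h-a)t}\Big(1+\frac{b-a}{2h-a-b}\Big)^{(h-a)t}\le L^{-d}2^{at}e^{bt}\le L^{-d}4^{(a+b)t}.$$
Any $l$ given documents all lie in $B$ with probability at most $(2k/n)^l$. So
$$\mathbb E\,4^{(a+b)t}\le\sum_l\binom{2h}l\Big(\frac{2k4^t}n\Big)^l\le4^h.$$
It follows that $\mathbb ER(B)\lesssim k^{-d}$. Summing (8) over $j$ and using (7), we get $\mathcal E_T(f)\lesssim nk^{-d-2}$.

It remains to bound the variance. The one-table partition has $f=0$ and probability at least $1/K$. Now consider partitions $\{B,B^c\}$ with $n/4\le|B|\le n/2$ in which the long documents of $B$ are exactly the marked ones. They have $f=1$ and $R(B)=1$. For each such size, at least a fraction $5^{-2h}$ of the sets $B$ qualify when $n$ is large. Their total probability is thus at least
$$\frac{5^{-2h}}K\sum_{n/4\le j\le n/2}\frac n{j(n-j)}\gtrsim1.$$
Hence $\operatorname{Var}f\ge\pi(f=0)\,\pi(f=1)\gtrsim1$, and
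$$\tau_T\gtrsim k^{d+2}/n\gtrsim L^{V-2d(d+2)/h}.$$
The choice of $h$ completes the proof. ∎

The unused terms in this corpus are not essential. Append one copy of each of the terms $3,\dots,V$ to every long document. For a set with $j$ long documents, this multiplies $m$ by $L^{-j(V-2)}$ up to a constant, so Step 1 leads to the same $\tilde m$.

**Corollary 1.** *Fix $V\ge2$. In the text model, the maximum of $\tau_T/\tau_L$ over all corpora of at most $N$ words and all orders is $N^{V+o(1)}$. The same holds for $\tau_T/\tau_S$.*

*Proof.* The upper bound follows from Proposition 1, (2) and $n\le N$. The lower bound is Proposition 3. ∎

## Appendix C. Slowdown and shuffling

### C.1 Upper bounds

**Proposition 4.** *For every positive $m$ and every order,*
$$\tau_L\le n\Big(2n+9+\frac4\alpha\sum_i\Lambda_i\Big)\tau_T.$$
*In the text model with $V\ge2$, this is at most $C_VN^V\tau_T$.*

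*Proof.* Given $F$, put $f(P)=\mathbb E[F\mid P]$ and $\epsilon_j=F-\mathbb E[F\mid c_{-j}]$. The links are independent given $P$. Efron–Stein, together with the fact that conditioning lowers expected variance, gives
$$\mathbb E\operatorname{Var}(F\mid P)\le\mathcal E_L(F).\tag{9}$$
Let $P^i$ be $P$ with customer $i$ seated alone. Then
$$\mathcal E_T(f)\le\sum_{P,i}\pi(P)\big(f(P)-f(P^i)\big)^2.$$

Suppose $i$ has rank $r$ at a table of size $s\ge2$. Let $H$ be the event that $i$ has degree one in that table's tree, with the self-link ignored. Given $P$, its probability is $(r-1)/(s-1)$ if $r\ge2$, and $1/(s-1)$ if $r=1$. Both are at least $1/n$.

On $H$, the only edge at $i$ is the link of a customer $j$. Here $j=i$ if $r\ge2$, and $j$ is the table's second customer if $r=1$. Given $P$ and $H$, the configuration $c'=c^{j\to j}$ is uniform among those with partition $P^i$. Also $F(c)-F(c')=\epsilon_j(c)-\epsilon_j(c')$. Comparing both $f(P)$ and $f(P^i)$ with $\mathbb E[F\mid P,H]$, we obtain
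$$\big(f(P)-f(P^i)\big)^2\le2n\operatorname{Var}(F\mid P)+4n\,\mathbb E[\epsilon_j^2\mid P]+4\,\mathbb E[\epsilon_j^2\mid P^i].$$

Multiply by $\pi(P)$ and sum over $P$ and $i$. Each pair $(P,j)$ arises from at most two values of $i$. For fixed $Q$ and $i$, the partitions $P\ne Q$ with $P^i=Q$ have total probability at most $n\Lambda_i\pi(Q)/\alpha$. With (9), this gives
$$\mathcal E_T(f)\le\Big(2n^2+8n+\frac{4n}\alpha\sum_i\Lambda_i\Big)\mathcal E_L(F).$$
By (9) again, $\operatorname{Var}F\le\mathcal E_L(F)+\tau_T\mathcal E_T(f)$. The first claim follows because $n\tau_T\ge1$. For the second, (2) gives $\sum_i\Lambda_i\le(2N)^d$. ∎

**Proposition 5.** *For every positive $m$ and every $f$, we have $\mathcal E_S(f)\ge\mathcal E_T(f)/3$. Consequently $\tau_S\le3\tau_T$.*

*Proof.* Fix $i$ and a partition $Q$ of the other customers. The table sampler seats $i$ alone with weight $a_0=\alpha m(\{i\})$, and at $B\in Q$ with weight $a_B=|B|\,m(B\cup\{i\})/m(B)$. Let $f_0$ and $f_B$ be the resulting values of $f$, and let $Z=\sum_Pw(P)$. The contribution of $(i,Q)$ to $\mathcal E_T(f)$ is
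$$\frac{w(Q)}Z\cdot\frac{\sum_{\{B,B'\}}a_Ba_{B'}(f_B-f_{B'})^2}{\sum_Ba_B},\tag{10}$$
where the indices range over $Q\cup\{0\}$.

Now fix an order. In the $i$th term of $\mathcal E_L(f\circ z)$, keep only those $c_{-i}$ in which nobody links to $i$. The ones with partition $Q$ have total weight $w(Q)$. They contribute (10) with each $a_B$ replaced by $a_BY_B$, where $Y_B$ is the fraction of $B$ that precedes $i$, and $Y_0=1$.

This replacement does not increase the denominator. Under a uniform order, $\mathbb E[Y_0Y_B]=1/2$. For distinct tables, $\mathbb E[Y_BY_{B'}]=1/3$, the probability that $i$ is the last of three given customers. Averaging over orders and summing over $(i,Q)$ proves the claim. ∎

### C.2 Three documents

**Proposition 6.** *Let $d,u\ge1$ be integers such that $\gamma=4(40u/2^u)^d\le1$. The text model with $V=d+1$ has a corpus of three documents and $d2^u(8u+1)$ words for which*
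$$\tau_T\le1+4\sqrt\gamma,\qquad\tau_S\ge\frac3{1+12\gamma},$$
*and $\tau_L\ge1/(4\gamma)$ in four of the six orders.*

*Proof.* Put $\ell=d2^u$, $L=4u\ell$ and $t=2du$. Document 1 has $\ell$ words, and documents 2 and 3 have $L$ words each. Document 3 contains $t$ copies of term 2. All other words are term 1.

*The posterior.* Write $P_*=12|3$, $P_\circ=13|2$ and $\phi(T)=\binom{T+d}d$. By (1) and $t\le L/2$,
$$1\ge\frac{w(P_\circ)}{w(P_*)}=\binom Lt\Big/\binom{L+\ell}t\ge e^{-t\ell/(L-t)}\ge e^{-d}.$$
Since $\phi(\ell)\ge2^{ud}$ and $\phi(L+\ell)\le2^d\phi(L)$,
$$\frac{w(1|2|3)}{w(P_*)}=\frac{\phi(L+\ell)}{\phi(L)\phi(\ell)}\le(2/2^u)^d.$$
Since $\binom Lt/\binom{2L}t\le2^{-t}$ and $\phi(L)\le(e(1+L/d))^d\le(14u2^u)^d$,
$$\frac{w(1|23)+w(123)}{w(P_*)}\le3\phi(L)2^{-t}\le3(14u/2^u)^d.$$
Let $p=\pi(P_\circ)$, so that $p\le\pi(P_*)$ and $p\le1/2$. As $14e<40$, the three partitions other than $P_*$ and $P_\circ$ have total probability at most $\gamma p$.

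*The table sampler.* Given $f$, let $x$ be its conditional mean over $\{P_*,P_\circ,1|2|3\}$. On these three partitions, $f-x=\delta_1$. For $(P,i)=(1|23,2)$ and $(P,i)=(123,3)$, the partition $P$ agrees with $P_*$ off $i$. Thus $f(P)-x=\delta_i(P)-\delta_i(P_*)+\delta_1(P_*)$, and
$$(f(P)-x)^2\le(1+\sqrt\gamma)\,\delta_i(P)^2+2(1+\gamma^{-1/2})\big(\delta_i(P_*)^2+\delta_1(P_*)^2\big).$$
These two partitions have total probability at most $\gamma\pi(P_*)$. Summing gives
$$\operatorname{Var}f\le\mathbb E(f-x)^2\le(1+4\sqrt\gamma)\,\mathcal E_T(f).$$

*The link samplers.* Let $F$ be the indicator of $z(c)=P_\circ$, so that $\operatorname{Var}F\ge p/2$.

Suppose that some $c_{-i}$ is compatible with both $P_*$ and $P_\circ$. Then $z(c^{i\to i})$ refines both, so it is $1|2|3$. Moreover $i$ belongs to both $\{1,2\}$ and $\{1,3\}$, and can link to either partner. Hence $i$ is document 1, and it is last in the order.

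In every other case, each conditional variance can be centered at $0$ or $1$ so that only the three improbable partitions contribute. This gives $\mathbb E\operatorname{Var}(F\mid c_{-i})\le\gamma p$. The first customer in the order contributes nothing.

In the four orders where document 1 is not last, we conclude that $\mathcal E_L(F)\le2\gamma p\le4\gamma\operatorname{Var}F$. In the other two, document 1 adds at most $\operatorname{Var}F$. The average over orders is therefore at most $(1/3+4\gamma)\operatorname{Var}F$. ∎

**Corollary 2.** *The following statements hold in the text model.*

*(i) For fixed $V\ge2$, the maximum of $\tau_L/\tau_T$ over corpora of at most $N$ words and all orders lies between $N^{V-1-o(1)}$ and $C_VN^V$.*

*(ii) For every $V\ge3$, there is an ordered corpus of three documents and $O(V)$ words with $\tau_T\le5$ and $\tau_L\ge2^{V-5}$.*

*(iii) For every $V\ge2$, the supremum of $\tau_S/\tau_T$ over corpora is exactly $3$.*

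*Proof.* The upper bounds in (i) and (iii) are Propositions 4 and 5. For the lower bounds, fix $d$ in Proposition 6 and take the largest $u$ with $d2^u(8u+1)\le N$. Then $\gamma=N^{-d+o(1)}$ as $N\to\infty$. For (ii), take $u=10$, which gives $\gamma\le2^{2-d}$. ∎
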